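# The Minimax Regret of Target Tracking: Demand Side Management with an Arbitrary Baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

An electricity provider allocates $K$ tariffs among its customers so that their mean consumption follows a moving target. It observes only the consumption that results. Logarithmic regret is known for this problem when a linear model describes the consumption exactly and every target is attainable. We remove both assumptions and determine the minimax regret up to universal constants. The baseline consumption is an arbitrary unobserved sequence, the response to tariffs is one of $M$ arbitrary functions of the context, and the benchmark is the best of $N$ policies that know the response. For $M\ge K^2$, the minimax regret over $T$ rounds is of order
$$\min\Big\{T,\ \ln N+K\ln M+\sqrt{KU\ln M}\Big\},$$
where $U$ is the cumulative squared distance from the targets to the attainable consumptions. One strategy achieves this rate without knowing $T$ or $U$, even when whole daily profiles are tracked. In particular, attainable targets can be tracked with bounded regret against an adversarial baseline. For scalar consumptions and tariffs whose order is known, the rate is $\min\{T,\ln N+\ln M\}$, whatever $U$ is.

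## 1. Introduction

A provider that steers consumption through prices faces two unknowns. The *baseline* is what its customers would consume anyway, and the *response* is the change caused by the tariffs. The meter reports only their sum, and only for the tariffs actually sent.

Brégère, Gaillard, Goude and Stoltz (2019) formulated this task as target tracking for contextual bandits. They showed that it can be much easier than reward maximization. If the mean consumption follows a $d$-dimensional linear model, the noise does not depend on the tariffs, and every target can be met exactly, then the regret is $O(d^2\ln^2T)$. A provider can count on neither an exact model nor attainability, since baselines drift and flexibility is limited. Without attainability, their guarantee falls back to order $\sqrt T$. Existing bandit methods for arbitrary baselines also give $\sqrt T$.

We show that an arbitrary baseline costs only an additive $\ln N$, which is its price under full information. Unattainable targets do have a cost, which we determine up to constants. That cost disappears when the provider knows which tariffs move consumption furthest.

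Section 2 describes the model, and earlier work is discussed at its end. Section 3 presents the strategy and the main result. Section 4 treats ordered tariffs. Section 5 returns to the linear model, where for a fixed number of tariffs the rate $d^2\ln^2T$ improves to the optimal $d\ln T$. Most proofs are in the appendices. Our bounds hold in expectation, and we make no claim of computational efficiency.

**Notation.** The Euclidean norm is $\|\cdot\|$, the unit ball of $\mathbb R^m$ is $\mathcal Z$, and $\mathbf 1$ is the vector of ones. We write $f\asymp g$ when $f$ and $g$ agree up to positive universal constants.

## 2. Setting and Model

### 2.1. Modeling of the Baseline and of the Response

There are $K\ge2$ tariffs. An allocation $p$ gives the share of customers receiving each tariff. It belongs to a compact convex subset $\mathcal P$ of the simplex of $\mathbb R^K$. In context $x_t$, the allocation $p_t$ produces the consumption
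$$Y_t=b_t+\varphi^\star(x_t)\,p_t+\varepsilon_t\ \in\mathbb R^m .$$
The baseline $b_t$ is never observed and follows no model. The response $\varphi^\star$ maps contexts to $m\times K$ matrices. It is an unknown member of a known class $\Phi$ of cardinality $M$. Infinite classes are handled in Section 5.

**Example 1.** For $m=1$, $b_t=0$ and $\varphi(x)p=\phi(x,p)^{\top}\theta$, we recover the model of Brégère et al. (2019).

**Example 2.** A round is a day, $m=48$, and a tariff is a schedule of half-hourly prices. The columns of $\varphi(x)$ are arbitrary daily profiles. The model then includes the within-day rebound and side effects described by Brégère and Bessa (2020).

### 2.2. Targets, Attainable or Not

The provider is given a target $c_t\in\mathbb R^m$. The response that would meet it is the unobserved vector $z_t=c_t-b_t$. We set
$$\ell_t(p)=\|\varphi^\star(x_t)p-z_t\|^2,\qquad u_t^2=\min_{p\in\mathcal P}\ell_t(p),\qquad U_T=\sum_{t=1}^Tu_t^2 .$$
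Attainability of all targets means $U_T=0$.

The provider competes with $N$ policies. At round $t$, policy $i$ recommends an allocation $\pi^i_t(\varphi)\in\mathcal P$ for each $\varphi\in\Phi$. It is evaluated at $\varphi^\star$, so the benchmark knows the response. The main example is the *plug-in policy* of a baseline forecast $\hat b^i_t$, which minimizes $\|\hat b^i_t+\varphi(x_t)p-c_t\|$ over $p$.

*Assumption 1: normalization.* We have $\|z_t\|\le1$ and $\|\varphi(x)p\|\le1$ for all $t,\varphi,x,p$. Conditionally on everything chosen before it, including $p_t$, the noise satisfies $\mathbb E\,e^{\langle\nu,\varepsilon_t\rangle}\le e^{\|\nu\|^2/2}$ for all $\nu\in\mathbb R^m$.

### 2.3. Summary: Online Protocol

> **Protocol 1. Target tracking with an arbitrary baseline**
>
> **Known:** $\Phi$, $\mathcal P$, $N$. **Unknown:** $\varphi^\star\in\Phi$.
>
> For $t=1,2,\dots$
> 1. The environment picks $x_t$, $c_t$, $b_t$ and the recommendations, possibly depending on the past.
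> 2. The provider sees all of these except $b_t$, and draws $p_t\in\mathcal P$.
> 3. The provider observes $Y_t$.
>
> **Aim:** keep $\sum_t\ell_t(p_t)$ small.

### 2.4. Literature Discussion

*Tracking.* Logarithmic tracking costs in stochastic models go back to Lai and Robbins (1979). In demand response, they were obtained by Jia, Tong and Zhao (2014) for an affine response and finitely many targets, and by Brégère et al. (2019) with contexts. Lesage-Landry and Taylor (2017) treat setpoint tracking by online convex optimization, with regret polynomial in $T$ under bandit feedback.

*Arbitrary baselines.* Semiparametric bandits add an adversarial baseline to a linear reward and have regret of order $\sqrt T$ (Greenewald et al., 2017; Krishnamurthy et al., 2018). So do adversarial bandits with expert advice (Auer et al., 2002). First-order bounds replace $T$ by the loss of the best policy (Allen-Zhu et al., 2018; Foster and Krishnamurthy, 2021). That loss is at least $U_T$, and it typically grows linearly when the baseline forecasts are imperfect, even if $U_T=0$.

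*Techniques.* Our exploration rule descends from inverse-gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). It combines the log-determinant barrier of Foster et al. (2020) with the scale sensitivity of Foster and Krishnamurthy (2021). Forecasters that react to the aggregated forecast are handled by a fixed point, as in Chernov et al. (2010). Updating weights with least favorable beliefs is related to the general schemes of Xu and Zeevi (2023) and Liu, Wei and Zimmert (2025). The observation specific to tracking is that the regret is affine in the baseline while $u_t^2$ is convex in it.

*Lower bounds.* The usual product construction for contextual bandits yields $\ln M/\ln K$ in place of $\ln M$ (Agarwal et al., 2012). Chase, Ito and Mehalel (2025) removed the corresponding loss for non-stochastic bandits with expert advice. We avoid it with i.i.d. contexts through a list-decoding argument.

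## 3. Main Result

### 3.1. The Regret

We study
$$\overline R_T=\max_{i\le N}\ \mathbb E\sum_{t=1}^T\Big(\ell_t(p_t)-\ell_t\big(\pi^i_t(\varphi^\star)\big)\Big).$$
Both terms are evaluated on the realized baseline. When the noise variance does not depend on the allocation, this is also the regret for the observed loss $\|Y_t-c_t\|^2$. Section 5 covers a known tariff-dependent variance.

### 3.2. Algorithm: Choosing the Response to Aim At

Throughout, *exponential weights* are weights proportional to $\exp(-\eta\times\text{past cumulative squared error})$, with $\eta=1/66$.

If $\varphi$ were the true response, then $c_t-Y_t+\varphi(x_t)p_t$ would equal $z_t-\varepsilon_t$, whichever allocation was played. For each $\varphi$, we therefore treat the vectors $\varphi(x_t)\pi^i_t(\varphi)$, for $i\le N$, as forecasts of this quantity. Their exponentially weighted average is denoted by $\hat z^\varphi_t$. By convexity,
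$$\hat z^\varphi_t\in\varphi(x_t)\mathcal P. \tag{1}$$
It remains to do as well as the response $\hat z_t^{\varphi^\star}$ without knowing $\varphi^\star$.

### 3.3. Algorithm: Choosing the Allocation

**Designs.** Let $\mathcal Q$ be the convex hull of $\{pp^\top:p\in\mathcal P\}$. Each $Q\in\mathcal Q$ is the second-moment matrix of a distribution on $\mathcal P$. For an $m\times K$ matrix $F$, let
$$\|F\|_Q^2=\operatorname{Tr}(FQF^\top),\qquad u(F)=\min_{p\in\mathcal P}\|Fp\| .$$
Thus $\|F\|_Q^2$ is the mean of $\|Fp\|^2$ under that distribution. For $\gamma\ge2K$, we call $Q$ a *$\gamma$-design for a matrix $A$* if
$$\Big(1-\frac K\gamma\Big)\|A\|_Q^2\le u(F)^2+\gamma\|F-A\|_Q^2\qquad\text{for all }F. \tag{2}$$
Here $A$ predicts the tracking errors and $F$ stands for the true ones. The condition says that the predicted loss is nearly optimal unless the prediction is detectably wrong.

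**Least favorable baselines.** Fix a round and drop its index. Let $F_\varphi(z)=\varphi(x)-z\mathbf 1^\top$, so that $F_\varphi(z)p=\varphi(x)p-z$. The algorithm keeps weights $w_j$ on the $2M$ indices $j\in\Phi\times\{1,2\}$. We write $F_j$ for $F_\varphi$ when $\varphi$ is the first component of $j$.

Given a trial pair $(Q,\zeta)\in\mathcal Q\times\mathcal Z$, define $A=\sum_jw_jF_j(\zeta)$, $\lambda=\|A\|_Q^2$, and
$$\Lambda_{(\varphi,1)}(z)=\|F_\varphi(z)\|_Q^2-\|\hat z^\varphi-z\|^2-\frac{2K}{\gamma}\lambda,\qquad
\Lambda_{(\varphi,2)}(z)=\lambda-2\,u\big(F_\varphi(z)\big)^2 .$$
The first function will control the regret. The second will compare the observable $\lambda$ with the unobservable $u_t^2$. Each index picks its least favorable value of $z$:
$$\zeta_j=\mathop{\rm arg\,max}_{z\in\mathcal Z}\ \Big\{\Lambda_j(z)-3\gamma\|F_j(z)-A\|_Q^2\Big\}. \tag{3}$$
The pair $(Q,\zeta)$ is *consistent* if $Q$ is a $\gamma$-design for $A$ and $\zeta=\sum_jw_j\zeta_j$. In that case
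$$A=\sum_jw_jF_j(\zeta_j). \tag{4}$$

**The strategy.** Let $B=66\ln(2M)$. The strategy runs in epochs $e=0,1,\dots$, with $\gamma_e=2^{e+1}K$. Each epoch starts with uniform weights $w_j$. The weights of Section 3.2 are never reset. At each round $t$ of epoch $e$:

1. Find a consistent pair for $\gamma=\gamma_e$. Denote the associated quantities by $Q_t$, $A_t$, $\lambda_t$ and $\zeta_{t,j}$.
2. Draw $p_t$ from a distribution with second-moment matrix $Q_t$.
3. Update the exponential weights, treating $F_{t,j}(\zeta_{t,j})p_t$ as the forecast of $Y_t-c_t$ made by $j$.
4. End the epoch if the sum of its $\lambda_t$ has reached $12\gamma_e^2B/K$.

### 3.4. Statement of the Main Result

Let $\mathcal R(T,N,M,K,U)$ be the minimax regret when $\mathcal P$ is the simplex. It is the supremum, over classes with $|\Phi|\le M$, of the smallest worst-case $\overline R_T$ that a strategy can guarantee against environments with $U_T\le U$.

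**Theorem 1.** *Under Assumption 1, the strategy above satisfies, for every $T$ and every environment,*
$$\overline R_T\le66\ln N+159\,KB+65\sqrt{KB\,\mathbb E[U_T]},\qquad B=66\ln(2M).$$
*Moreover, for all $m,T,N\ge1$, $K\ge2$, $M\ge K^2$ and $0\le U\le T$,*
$$\mathcal R(T,N,M,K,U)\asymp\min\Big\{T,\ \ln N+K\ln M+\sqrt{KU\ln M}\Big\}.$$

**Comment:** With plug-in policies,
$$\mathbb E\sum_{t\le T}\ell_t(p_t)\le\min_i\mathbb E\sum_{t\le T}\|\hat b^i_t-b_t\|^2+\mathbb E[U_T]+\overline R_T .$$
So, up to an additive constant, attainable targets are tracked as accurately as the best forecaster predicts the baseline. To check the inequality, let $\Pi$ be the projection onto $\varphi^\star(x_t)\mathcal P$, and put $y=c_t-\hat b_t^i$ and $n=y-\Pi y$. The plug-in response is $\Pi y$. Since $\langle n,\Pi y-\Pi z_t\rangle\ge0$,
$$\|y-z_t\|^2\ge\|\Pi y-z_t\|^2+\|n\|^2-2\|n\|u_t\ge\|\Pi y-z_t\|^2-u_t^2 .$$

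**Comment:** The ability to split the population is essential. If only pure tariffs can be sent, binary prediction with expert advice is a special case with $M=1$ and $U_T=0$. Its regret grows like $\sqrt{T\ln N}$.

### 3.5. Analysis: Structure

The first lemma is a sub-Gaussian form of the classical guarantee for exponential weights (see Cesa-Bianchi and Lugosi, 2006).

**Lemma 1.** *At each round, let a mean $y_t$ and forecasts $y_{t,1},\dots,y_{t,J}$ have norm at most $2$ and be determined before the noise. The observation is $y_t+\varepsilon_t$, with noise as in Assumption 1. Let $\bar y_t$ be the exponentially weighted forecast. Then, for every $j$ and every bounded stopping time $\tau$,*
$$\mathbb E\sum_{t\le\tau}\Big(\|y_t-\bar y_t\|^2-\|y_t-y_{t,j}\|^2\Big)\le66\ln J .$$

The next two lemmas show that the strategy is well defined.

**Lemma 2.** *Every matrix $A$ has a $\gamma$-design, for every $\gamma\ge2K$.*

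**Lemma 3.** *The maximizers (3) are unique, and a consistent pair exists.*

The central step bounds each $\Lambda_j$ by a forecasting regret, simultaneously for all baselines.

**Proposition 1.** *For a consistent pair, every index $j$ and every $z\in\mathcal Z$,*
$$\Lambda_j(z)\le3\gamma\Big(\|F_j(z)-A\|_Q^2-\|z-\zeta_j\|^2\Big).$$

**Comment:** The subtracted term is what makes an arbitrary baseline affordable. Each of the two squares may sum to order $T$ over the rounds, but Lemma 1 controls their difference.

These four results are proved in Appendices A–C, and the lower bound in Appendix D. We now deduce the upper bound.

*Step 1: One epoch.* Let $I_e$ be the set of rounds $t\le T$ in epoch $e$. Put $\alpha_e=\mathbb P(I_e\ne\emptyset)$ and $S_e=\sum_{t\in I_e}\lambda_t$. Let $j$ be $(\varphi^\star,1)$ or $(\varphi^\star,2)$.

The conditional mean of $Y_t-c_t$ is $F_{t,j}(z_t)p_t$. The forecast of $j$ is at distance $\|z_t-\zeta_{t,j}\|$ from it. By (4), the weighted forecast is $A_tp_t$. We apply Lemma 1 conditionally on the past at the start of the epoch. The baseline and the event $\{t\in I_e\}$ are determined before $p_t$ is drawn, so we may average over $p_t$. This gives
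$$\mathbb E\sum_{t\in I_e}\Big(\|F_{t,j}(z_t)-A_t\|_{Q_t}^2-\|z_t-\zeta_{t,j}\|^2\Big)\le B\alpha_e .$$
Proposition 1, applied to the two indices at $z=z_t$, then yields
$$\mathbb E\sum_{t\in I_e}\Big(\ell_t(p_t)-\|\hat z_t^{\varphi^\star}-z_t\|^2\Big)\le\frac{2K}{\gamma_e}\mathbb E[S_e]+3\gamma_eB\alpha_e, \tag{5}$$
$$\mathbb E[S_e]\le2\,\mathbb E\sum_{t\in I_e}u_t^2+3\gamma_eB\alpha_e . \tag{6}$$
Since $\lambda_t\le4$, we have $S_e\le12\gamma_e^2B/K+4$. The right-hand side of (5) is therefore at most $28\gamma_eB\alpha_e$.

*Step 2: The number of epochs.* Epoch $e+1$ starts only if $S_e\ge3\gamma_{e+1}^2B/K$. By (6) and $\gamma_e\ge2K$,
$$3\gamma_{e+1}^2\alpha_{e+1}\le\frac{2K}B\,\mathbb E\sum_{t\in I_e}u_t^2+\frac32\gamma_e^2\alpha_e .$$
Let $W=\sum_e\gamma_e^2\alpha_e$, which is a finite sum. Summing over $e$ and using $\gamma_0=2K$, we get
$$W\le8K^2+\frac{4K}{3B}\mathbb E[U_T].$$

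*Step 3: Conclusion.* The $\gamma_e$ double, so $\sum_e\gamma_e\alpha_e$ is at most twice the expected value of $\gamma$ in the last epoch. Hence it is at most $2\sqrt W$. Summing (5) gives
$$\mathbb E\sum_{t\le T}\Big(\ell_t(p_t)-\|\hat z_t^{\varphi^\star}-z_t\|^2\Big)\le56B\sqrt W\le159KB+65\sqrt{KB\,\mathbb E[U_T]} .$$
Lemma 1, applied to the weights of Section 3.2 for $\varphi^\star$, shows that for every $i$,
$$\mathbb E\sum_{t\le T}\Big(\|\hat z_t^{\varphi^\star}-z_t\|^2-\ell_t\big(\pi_t^i(\varphi^\star)\big)\Big)\le66\ln N. \tag{7}$$
Adding the last two displays proves the first claim. Together with the trivial bound $\overline R_T\le4T$, it gives the upper bound on $\mathcal R$. ∎

## 4. Fast Rates without Attainability, with Ordered Tariffs

In this section $m=1$. A provider often knows which tariff raises consumption most and which lowers it most, without knowing by how much.

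*Assumption 2: order.* For every context $x$, there are $p^-(x),p^+(x)\in\mathcal P$ such that
$$\varphi(x)p^-(x)\le\varphi(x)p\le\varphi(x)p^+(x)\qquad\text{for all }\varphi\in\Phi,\ p\in\mathcal P .$$

No exploration is then needed. Let each $\varphi$ forecast $Y_t-c_t$ by $\varphi(x_t)p_t-\hat z_t^\varphi$, and let $w_{t,\varphi}$ be the exponential weights. In the spirit of the self-tuning regulator of Åström and Wittenmark (1973), choose $p_t$ so that
$$\sum_{\varphi\in\Phi}w_{t,\varphi}\big(\varphi(x_t)p_t-\hat z_t^\varphi\big)=0. \tag{8}$$
By (1), every term is nonpositive at $p^-(x_t)$ and nonnegative at $p^+(x_t)$. A solution therefore exists on the segment between them.

**Theorem 2.** *Under Assumptions 1 and 2, the deterministic strategy (8) satisfies $\overline R_T\le66\ln(NM)$, whatever $T$, $K$ and $U_T$ are. On the simplex, the minimax regret over classes satisfying Assumption 2 is $\asymp\min\{T,\ln N+\ln M\}$.*

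*Proof of the upper bound.* The weighted forecast is zero, so its squared distance to the conditional mean of $Y_t-c_t$ is $\ell_t(p_t)$. For the forecast of $\varphi^\star$, that squared distance is $(\hat z_t^{\varphi^\star}-z_t)^2$. Apply Lemma 1 and add (7). The lower bound is in Appendix D. ∎

For convex classes, Assumption 2 is also necessary to avoid the $\sqrt U$ term. The proof is in Appendix E.

**Proposition 2.** *Let $\mathcal P$ be the simplex. Let $\Phi$ be a convex class with entries in $[-1/2,1/2]$ that violates Assumption 2. There is $\kappa_\Phi>0$ such that, for all $1\le U\le T$, every strategy has $\overline R_T\ge\kappa_\Phi\sqrt U$ in some environment with $U_T\le U$, $b_t=0$ and $N=1$.*

## 5. Consequences for the Linear Model

In Brégère et al. (2019), the mean consumption is $\phi(x_t,p)^\top\theta\in[0,C]$, where $\theta\in\mathbb R^d$, $\|\phi\|_\infty\le1$ and $\|\theta\|_\infty\le C$. The regret is measured against the best allocation of each round. The noise is $\rho$-sub-Gaussian. It does not depend on $p$ in their Model 2, and it has variance $p^\top\Gamma p$ in their Model 1.

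We take $\mathcal P$ and the sets $\phi(x,\mathcal P)$ to be compact, but not necessarily convex. Let $D=\min\{K,d+1\}$ if $\phi$ is linear in $p$, and $D=d+1$ otherwise. Write $d_T=d\ln(2dT)$.

**Corollary 1.** *For a known horizon $T$, the following expected regrets are achievable, with constants depending only on $C$ and $\rho$.*

*(a) In Model 2, the regret is $O\big(Dd_T+\sqrt{Dd_T\,\mathbb E[U_T]}\big)$.*

*(b) In Model 1, let $\phi$ be linear in $p$, let $\Gamma$ be known, and let $\sigma^2\ge0$ satisfy $\Gamma\succeq\sigma^2\mathbf 1\mathbf 1^\top$. Then (a) holds with $D=K$ and*
$$U_T=\sum_{t\le T}\Big(\min_{p\in\mathcal P}\big\{(\phi(x_t,p)^\top\theta-c_t)^2+p^\top\Gamma p\big\}-\sigma^2\Big).$$

*(c) In Model 2, let $\phi$ be linear in $p$ and $\mathcal P$ convex, and add an arbitrary baseline with $|c_t-b_t|\le C$. Against $N$ plug-in policies, (a) holds with an additional $O(\ln N)$. If $\theta$ is known to lie in a set for which Assumption 2 holds, the regret is $O(\ln N+d_T)$.*

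The proof is in Appendix F.

**Comment:** For fixed $K$, attainable targets and $T\ge d^2$, the resulting rate $d\ln T$ is optimal, for a classical reason. Visit $d-1$ contexts in turn, with mean consumption $\theta_x+p_2/2$, Gaussian noise and target $1/2$. Tracking then amounts to estimating $\theta_x\in[0,1/2]$. By the van Trees inequality, the $n$-th visit to a context costs at least a constant times $1/n$ on average under a fixed smooth prior.

# Supplementary Material

## A. Proof of Lemma 1

Let $\delta_{t,j}=y_{t,j}-\bar y_t$ and
$$G_{t,j}=2\langle y_t+\varepsilon_t-\bar y_t,\delta_{t,j}\rangle-\|\delta_{t,j}\|^2 .$$
This is the observed squared error of $\bar y_t$ minus that of $y_{t,j}$. Hence $w_{t,j}\propto\exp(\eta\sum_{s<t}G_{s,j})$. The conditional mean of $G_{t,j}$ is the summand in the lemma.

Put $\xi_j=2\eta\langle y_t-\bar y_t,\delta_{t,j}\rangle$. Then $|\xi_j|\le32\eta<1/2$ and $\xi_j^2\le64\eta^2\|\delta_{t,j}\|^2$. Since $\eta=66\eta^2$, the conditional expectation over the noise satisfies
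$$\mathbb E\,e^{\eta G_{t,j}}\le\exp\big(\xi_j+(2\eta^2-\eta)\|\delta_{t,j}\|^2\big)\le e^{\xi_j-\xi_j^2}\le1+\xi_j .$$
As $\sum_jw_{t,j}\xi_j=0$, the process $\sum_j\exp(\eta\sum_{s\le t}G_{s,j})$ is a supermartingale starting from $J$. Optional stopping and Jensen's inequality give $\eta\,\mathbb E\sum_{t\le\tau}G_{t,j}\le\ln J$. ∎

## B. Proof of Lemma 2

If $Ap=0$ for some $p\in\mathcal P$, take $Q=pp^\top$. Assume now that $u(A)>0$. We may also assume that $\mathcal P$ spans $\mathbb R^K$. Otherwise we work in its span, which proves (2) with a smaller number in place of $K$.

Let $Q$ minimize
$$\gamma\ln\|A\|_Q^2-\ln\det Q$$
over the compact set $\mathcal Q$. Since $\|A\|_Q\ge u(A)>0$, a minimizer exists and is invertible. Put $\lambda=\|A\|_Q^2$. Fix $p\in\mathcal P$ and let $s=p^\top Q^{-1}p$.

The derivative in the direction $pp^\top-Q$ is nonnegative, that is, $\gamma(\|Ap\|^2/\lambda-1)\ge s-K$. Therefore
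$$\|Ap\|^2\ge\lambda\Big(1-\frac K\gamma+\frac s\gamma\Big)\ge\lambda\Big(1-\frac K\gamma\Big)\Big(1+\frac s\gamma\Big).$$
For any $F$, we have $\|(F-A)p\|\le\sqrt s\,\|F-A\|_Q$. The Cauchy–Schwarz inequality then gives
$$\|Ap\|^2\le\big(\|Fp\|+\sqrt s\,\|F-A\|_Q\big)^2\le\Big(1+\frac s\gamma\Big)\Big(\|Fp\|^2+\gamma\|F-A\|_Q^2\Big).$$
Combine the two displays, divide by $1+s/\gamma$, and minimize over $p$. ∎

## C. Proofs of Lemma 3 and Proposition 1

*Step 1: Concavity.* The function $\Lambda_{(\varphi,1)}$ is affine in $z$, because its two $\|z\|^2$ terms cancel. The function $\Lambda_{(\varphi,2)}$ is concave, because $u(F_\varphi(z))^2$ is the squared distance from $z$ to the convex set $\varphi(x)\mathcal P$. Finally, $\|F_j(z)-A\|_Q^2-\|z\|^2$ is affine.

Let $H_j$ be the objective in (3). It follows that $H_j(z)+3\gamma\|z\|^2$ is concave. Thus the maximizer $\zeta_j$ is unique, and
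$$H_j(z)\le H_j(\zeta_j)-3\gamma\|z-\zeta_j\|^2\qquad\text{for all }z\in\mathcal Z. \tag{9}$$

*Step 2: The fixed point.* By uniqueness and compactness, $\zeta_j$ is a continuous function of $(Q,\zeta)$. The set of $\gamma$-designs for $A$ is nonempty by Lemma 2. It is convex because (2) is linear in $Q$. Its graph is closed because, for each $F$, both sides of (2) are continuous in $(A,Q)$.

Kakutani's theorem therefore applies on $\mathcal Q\times\mathcal Z$ to the correspondence
$$(Q,\zeta)\longmapsto\Big\{\gamma\text{-designs for }\textstyle\sum_jw_jF_j(\zeta)\Big\}\times\Big\{\sum_jw_j\zeta_j\Big\}.$$
Its fixed points are the consistent pairs. They form a compact set whose graph in the data of the round is closed, so one can be selected measurably. This proves Lemma 3.

*Step 3: The maxima are nonpositive.* Take a consistent pair, $\varphi\in\Phi$ and $z\in\mathcal Z$. Write $F=F_\varphi(z)$ and $X=\|F-A\|_Q^2$. Since $\gamma\ge2K$, inequality (2) gives
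$$\Lambda_{(\varphi,2)}(z)=\lambda-2u(F)^2\le2\gamma X .$$
Next, $\|F\|_Q^2\le(1+1/\gamma)\lambda+(1+\gamma)X$. By (1) and (2),
$$\|\hat z^\varphi-z\|^2\ge u(F)^2\ge(1-K/\gamma)\lambda-\gamma X .$$
Subtracting,
$$\Lambda_{(\varphi,1)}(z)\le\frac{K+1-2K}{\gamma}\lambda+(1+2\gamma)X\le3\gamma X .$$
Hence $H_j\le0$ on $\mathcal Z$ for every $j$. In particular $H_j(\zeta_j)\le0$, and (9) gives Proposition 1. ∎

## D. Proofs of the Lower Bounds in Theorems 1 and 2

It suffices to take $m=1$, since further coordinates can be set to zero. The noise is standard Gaussian. A sum of two terms is at most twice their maximum, so the term in $N$ can be treated separately.

### D.1. The terms $\ln N$ and $\ln M$

Let $n=\min\{T,\lfloor\log_2N\rfloor\}$. Draw $\omega_1,\dots,\omega_n$ uniformly in $\{0,1\}$ and put $\omega_t=0$ afterwards. Take the known response $\varphi(x)p=p_2$, with $c_t=1$ and $b_t=1-\omega_t$. For each possible $\omega$, include a policy that recommends $p_2=\omega_t$.

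One policy has zero loss and $U_T=0$. The provider loses at least $1/4$ on average in each of the first $n$ rounds. Some fixed $\omega$ therefore gives $\overline R_T\ge n/4$.

For the term $\ln M$ of Theorem 2, let $n=\min\{T,\lfloor\log_2M\rfloor\}$. Take $x_t=t$, $b_t=0$, $c_t=1/2$ and $\varphi_\omega(t)p=(p_2+\omega_t)/2$. The plug-in policy has zero loss, while the provider loses at least $n/16$ on average. Both constructions satisfy Assumption 2.

### D.2. The terms $K\ln M$ and $\sqrt{KU\ln M}$

A context is a vector $x\in\{1,\dots,K\}^M$. Under hypothesis $j\le M$, only tariff $x_j$ has an effect:
$$\varphi_j(x)p=h\,p_{x_j},\qquad b_t=0,\qquad c_t=h+u,\qquad u=\tfrac12\sqrt{U/T},$$
where $h\le1/2$ is chosen below. Every policy recommends the effective tariff. Thus $U_T=U/4$.

Let $a_{t,j}$ be the share that the provider gives to tariff $x_{t,j}$. Under hypothesis $j$, the regret of round $t$ is $2uh(1-a_{t,j})+h^2(1-a_{t,j})^2\ge0$. By Jensen's inequality,
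$$\sum_{t\le T}a_{t,j}\le\frac{3T}4\quad\Longrightarrow\quad\text{the cumulative regret is at least }T\Big(\frac{uh}2+\frac{h^2}{16}\Big). \tag{10}$$

Let $L=\lceil40K\ln K\rceil$. Since $K\le\sqrt M$, there is a universal $M_0\ge2^{12}$ such that $L\le M^{2/3}$ whenever $M\ge M_0$.

In Steps 1 and 2 we assume $M\ge M_0$ and $T\ge40K\ln M$. The contexts are i.i.d. uniform, and
$$h^2=\frac{K\ln M}{12T},\qquad n=\frac{3T}{2K},\qquad E_j=\Big\{\sum_{t\le T}a_{t,j}\ge n\Big\}.$$
Let $\mathbb P_j$ be the law of the history under hypothesis $j$, and $\mathbb P_0$ its law under the zero response.

*Step 1: Few of the events $E_j$ can hold together.* Fix a set $\mathcal S$ of $L$ hypotheses and let
$$V_t=\max_k\#\{j\in\mathcal S:x_{t,j}=k\}.$$
For any allocation, $\sum_{j\in\mathcal S}a_{t,j}\le V_t$. So if $E_j$ holds for all $j\in\mathcal S$, then $\sum_tV_t\ge nL$. The $V_t$ are independent, and
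$$\mathbb E\,e^{V_t/4}\le K\exp\big((e^{1/4}-1)L/K\big)\le Ke^{0.285L/K}.$$
By Markov's inequality and a union bound over $\mathcal S$, the probability that at least $L$ of the events hold is at most
$$M^LK^Te^{-0.09LT/K}\le e^{-0.04LT/K}\le\frac1M .$$
We used that $L\ln M$ and $T\ln K$ are both at most $LT/(40K)$. Consequently,
$$\frac1M\sum_j\mathbb P_0(E_j)\le\frac{L-1}M+\frac1M\le M^{-1/3}.$$

*Step 2: A stopped change of measure.* Let $\tau_j$ be the first round at which $\sum_{s\le t}a_{s,j}\ge n$, or $T$ if there is none. The event $E_j$ is determined by the history up to $\tau_j$. By the chain rule, the Kullback–Leibler divergence of $\mathbb P_j$ from $\mathbb P_0$ on that history is
$$\frac{h^2}2\,\mathbb E_j\sum_{t\le\tau_j}a_{t,j}^2\le\frac{h^2(n+1)}2\le\frac{h^2T}{K}=\frac{\ln M}{12}.$$
We conclude as in Fano's inequality (see Gerchinovitz et al., 2020). Data processing, joint convexity of the Bernoulli divergence $\mathrm{kl}$, and the bound $\mathrm{kl}(a,b)\ge a\ln(1/b)-\ln2$ give
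$$\frac1M\sum_j\mathbb P_j(E_j)\le\frac{(\ln M)/12+\ln2}{(\ln M)/3}\le\frac12 .$$
Since $n\le3T/4$, implication (10) shows that for some $j$,
$$\overline R_T\ge\frac{\sqrt{KU\ln M}}{28}+\frac{K\ln M}{384}. \tag{11}$$

*Step 3: Short horizons.* Let $M\ge M_0$ and $T<40K\ln M$. Use the class tuned for the horizon $T_0=\lceil40K\ln M\rceil$, with $u=0$. Suppose that a strategy has regret at most $r$ over $T$ rounds under every hypothesis. Restarting it every $T$ rounds gives regret at most $2T_0r/T$ over $T_0$ rounds. By (11), $r$ is at least a universal constant times $T$.

*Step 4: Small classes.* If $M<M_0$, then $K\ln M$ is bounded by a universal constant. Use two hypotheses and a fixed context in which their effective tariffs differ, with $h=1/(2\sqrt T)$. The two laws have divergence at most $1/8$, hence total variation distance at most $1/4$.

On every history, $\sum_ta_{t,j}\le T/2$ for at least one of the two hypotheses. So one of them satisfies this inequality with probability at least $3/8$ under its own law. By (10), its regret is at least a universal constant times $1+\sqrt U$. ∎

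## E. Proof of Proposition 2

By symmetry, we may assume that at some context $x$ no tariff is maximal for all vectors in the convex set $\mathcal V=\{\varphi(x):\varphi\in\Phi\}$. Let $\mu(v)=\max_kv_k$.

The function $\mu$ is not affine on $\mathcal V$. Otherwise, take a tariff $k$ that is maximal at a point of the relative interior. The nonnegative affine function $\mu(v)-v_k$ would vanish there, hence everywhere on $\mathcal V$.

So the convex piecewise linear function $\mu$ has a kink $v^0$ inside some segment of $\mathcal V$. There are then a direction $\Delta$ with $\|\Delta\|_\infty=1$ and constants $\beta>0$, $h_0\in(0,1/4]$ with the following property. For $0<h\le h_0$, the vectors $v^\pm=v^0\pm h\Delta$ lie in $\mathcal V$, and
$$\mu(v^+)+\mu(v^-)=2\mu(v^0)+\beta h .$$

Take $h=h_0/\sqrt T$ and $u=\frac12\sqrt{U/T}\ge2h$. Use the constant context $x$ and the target $\mu(v^0)+u$, and let the policy recommend a maximal tariff. Under either response $u/2\le u_t\le3u/2$, so $U_T\le U$.

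The regret of an allocation $p$ under $v^\pm$ is at least $u(\mu(v^\pm)-v^\pm p)$. These two quantities sum to at least $u\beta h$. The two laws of the history have divergence at most $2h^2T\le1/8$, so their total variation distance is at most $1/4$. The two expected regrets therefore sum to at least
$$\tfrac34\,u\beta hT=\tfrac38\,\beta h_0\sqrt U .\qquad∎$$

## F. Proof of Corollary 1

We divide all consumptions by $C+\rho$, so that Assumption 1 holds.

*Step 1: Other action sets.* The upper bound uses only that the actions of each round form a compact convex set of vectors whose coordinates sum to one. We may thus represent $p$ by
$$\big(\phi(x_t,p),\,1-\mathbf 1^\top\phi(x_t,p)\big)\in\mathbb R^{d+1},$$
which replaces $K$ by $d+1$.

When $b_t=0$ and $N=1$, convexity is not needed. Property (1) then holds automatically, and $z_t=c_t$ is known. We replace $\mathcal Z$ by the singleton $\{c_t\}$, so that (9) is trivial and Step 3 of Appendix C is unchanged.

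*Step 2: Discretization.* Cut the parameter cube into cubes of side $1/(dT)$, and pick one admissible parameter in each cube that contains one. This gives a class $\Phi$ with $\ln M\le d_T$. It contains a response $\varphi$ uniformly within $1/T$ of $\varphi^\star$.

We run the analysis with $\varphi$ in place of $\varphi^\star$. In each application of Lemma 1, the true mean still has norm at most $2$, and it differs by at most $1/T$ from the mean used in the analysis. Each summand changes by at most $8/T$, so the bound of the lemma increases by at most $8$. We therefore replace $B$ by $B+8$.

Passing back from $\varphi$ to $\varphi^\star$ changes each loss and each $u_t^2$ by $O(1/T)$. The same holds for the loss of a plug-in policy in (c). Its response is $c_t-\hat b^i_t$ clipped to an interval whose endpoints move by at most $1/T$. Parts (a) and (c) now follow from Theorems 1 and 2.

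*Step 3: Tariff-dependent noise.* Append to the consumption the $K$ known, noiseless coordinates $(\Gamma-\sigma^2\mathbf 1\mathbf 1^\top)^{1/2}p$, with target zero. Their norm is at most $\rho$ before rescaling. The loss of this vector problem is
$$(\phi(x_t,p)^\top\theta-c_t)^2+p^\top\Gamma p-\sigma^2,$$
so its regret is that of Model 1. The bound of Theorem 1 does not depend on $m$, and Steps 1 and 2 give (b). ∎
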